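\documentclass[11pt]{amsart}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}

\title[Strong convexity of escape times]{A comparison proof of strong convexity for escape times on directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the result of Boyd, Fraiman, Marzuola, Mucha and Osting that the relaxed mean escape time on a strongly connected directed graph is a strongly convex function of the potential. Their proof expands an inverse matrix as an infinite sum over walks and computes the Hessian of each term. Ours consists of the maximum principle and two applications of the arithmetic--geometric mean inequality to the Poisson equation, and it gives the same modulus of convexity. We deduce the bang-bang property of optimal subgraphs and the finite termination of the rearrangement algorithm that searches for them.
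\end{abstract}

\maketitle

\section{Introduction}

One way to look for a community in a network is to look for a set of vertices that a random walker is slow to leave. This criterion needs no symmetry, so it suits networks whose edges have a direction. Boyd, Fraiman, Marzuola, Mucha and Osting \cite{BFMMO} based methods for subgraph detection and graph partitioning on it. They replace absorption outside the set by a potential and optimize the potential by rearrangement, as was done for Dirichlet eigenvalues in \cite{OWO}. Their main analytic result, \cite[Proposition~2.4]{BFMMO}, is that the resulting energy is strongly convex in the potential. It implies that the relaxed problem is solved by actual vertex sets and that each rearrangement step is an improvement.

Convexity of such energies had also been studied in control theory. Mai and Abed \cite[Theorem~2]{MA} proved convexity, without a positive modulus, in work on leader selection. Both their proof and that of \cite{BFMMO} begin with a Neumann series, whose convergence rests on a spectral radius bound for irreducible substochastic matrices. In \cite{MA} the second differential is then regrouped as a sum of squares indexed by walks. In \cite{BFMMO} the series is split into monomials, each monomial is shown to have a positive semidefinite Hessian, and the leading term supplies the modulus. The monomial computation can be replaced by an appeal to log-convexity, in the manner of Kingman \cite{Kingman}, but the expansion and its convergence are still needed.

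In the present work, we argue directly from the equation. The geometric mean of the solutions for two potentials is a supersolution for the averaged potential. It therefore bounds the true solution from above, and substituting this bound back into the equation gives strong convexity. All sums are finite, and neither spectral theory nor a Hessian matrix is involved.

Taking geometric means of positive solutions is a classical device. For elliptic operators it is the supersolution construction of Pinchover \cite[Theorem~3.1]{Pinchover}; see also \cite[Lemma~5.1]{DFP}, and \cite{KPP} for graphs. Sahi \cite{Sahi} used such means for Perron--Frobenius eigenvectors, and the equivalent passage to logarithmic variables is standard in the optimization of positive systems (see \cite{OKL} and \cite[Section~4]{MLB}). The choice of the term that carries the modulus comes from \cite{BFMMO}. Our contribution is to combine these ideas into a proof that dispenses with the expansion. None of the cited results is used in the proofs below.

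\subsection{The Formulation in Graphs}

Consider a strongly connected graph with vertex set $V$, $|V|=n$, and weights $A_{ij}\ge0$ on the edges from $i$ to $j$. Write $d=A\one$ for the vector of out-degrees and $L=\diag(d)-A$ for the Laplacian. Products, quotients, powers and inequalities of vectors are taken entrywise, and a vector added to a matrix stands for a diagonal matrix. The potentials range over the convex sets
\[
\cX=\{X\in\mathbb R^V : X\ge0,\ X\ne0\},\qquad
\cX_R=\{X\in\cX : X\le R\one\}\quad(R>0).
\]
Fix a vector $f>0$. For $X\in\cX$, define $u(X)$ and the \emph{energy} $E(X)$ by
\begin{equation}\label{e:poisson}
(L+X)\,u(X)=f,\qquad E(X)=\|u(X)\|_{\ell^1(V)}.
\end{equation}
We call $E$ \emph{strongly convex with modulus $\mu>0$} on a convex set if $E(X)-\frac\mu2\|X\|_2^2$ is convex there.

For escape times one takes $f=d$ (with $n\ge2$, so that $d>0$), fixes $\varepsilon>0$, and sets
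\[
E_\varepsilon(\phi)=\tfrac1n\,E\bigl(\varepsilon^{-1}(\one-\phi)\bigr),
\qquad \phi\in[0,1]^V,\ \phi\neq\one .
\]
When $\phi$ is the indicator $\chi_S$ of a set $S$ and $\varepsilon$ is small, this approximates the mean time for a walker started at a uniformly random vertex to reach $V\setminus S$. For an integer $0<k<n$, the \emph{relaxed subgraph detection problem} of \cite{BFMMO} is
\begin{equation}\label{e:detect}
\max\bigl\{E_\varepsilon(\phi) : \phi\in[0,1]^V,\ \langle\phi,\one\rangle=k\bigr\}.
\end{equation}

\subsection{Outline of the Paper}

The whole proof of strong convexity is contained in Lemma~\ref{l:max} and Proposition~\ref{p:main}. The rest of Section~\ref{s:relaxed} gives the corollaries, and Section~\ref{s:scheme} treats the subgraph detector and the partition energy. Section~\ref{s:disc} comments on the hypotheses.

\section{Analysis of the escape time energy}

\subsection{Analysis of the relaxed subgraph detection problem}\label{s:relaxed}

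We first check that \eqref{e:poisson} has a unique solution and that this solution is positive.

\begin{lemma}[Discrete maximum principle]\label{l:max}
Let $X\in\cX$. If $(L+X)z\ge0$, then $z\ge0$. Consequently $L+X$ is invertible, $u(X)>0$, and $d+X>0$.
\end{lemma}

\begin{proof}
Suppose that $z$ has a negative minimum. At any vertex $i$ where it is attained,
\[
0\le \sum_j A_{ij}(z_i-z_j)+X_iz_i ,
\]
and no term on the right is positive. So $X_i=0$, and the minimum is also attained at every out-neighbor of $i$. Strong connectivity now gives $X=0$, a contradiction. Applying the result to $\pm z$ shows that $L+X$ has trivial kernel. Finally, $u=u(X)\ge0$, so $(d+X)u=f+Au>0$.
\end{proof}

The following is \cite[Proposition~2.4]{BFMMO}, stated vertex by vertex and with its modulus.

\begin{proposition}[Strong convexity]\label{p:main}
Every entry of
\[
X\longmapsto u(X)-\frac{f}{d+X}
\]
is convex on $\cX$. Hence, for every $R>0$, the energy $E$ is strongly convex on $\cX_R$ with modulus
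\[
\mu_R=\min_{i\in V}\frac{2f_i}{(d_i+R)^3}.
\]
\end{proposition}

\begin{proof}
Fix $X,Y\in\cX$ and $s,t>0$ with $s+t=1$. Let $u,w,m$ be the solutions for the potentials $X$, $Y$ and $Z=sX+tY$. With $a=d+X$, $b=d+Y$ and $c=d+Z=sa+tb$, their equations read
\begin{equation}\label{e:three}
au=f+Au,\qquad bw=f+Aw,\qquad cm=f+Am .
\end{equation}
Put $g=u^sw^t$. For positive numbers, the arithmetic--geometric mean inequality says that
\begin{equation}\label{e:amgm}
\frac{p^sq^t}{\alpha^s\beta^t}\le s\,\frac p\alpha+t\,\frac q\beta .
\end{equation}
Apply it to each term of $(f+Ag)_i=f_i^sf_i^t+\sum_jA_{ij}u_j^sw_j^t$, with $(\alpha,\beta)=(u_i,w_i)$, to get
\begin{equation}\label{e:first}
\frac{f+Ag}{g}\le s\,\frac{f+Au}{u}+t\,\frac{f+Aw}{w}=c .
\end{equation}
Thus $(L+Z)(g-m)=cg-Ag-f\ge0$, and $m\le g$ by Lemma~\ref{l:max}. Since also $c\ge a^sb^t$, applying \eqref{e:amgm} termwise again, now with $(\alpha,\beta)=(a_i,b_i)$, gives
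\begin{equation}\label{e:second}
\frac{Am}{c}\le\frac{Ag}{a^sb^t}\le s\,\frac{Au}{a}+t\,\frac{Aw}{b}.
\end{equation}
By \eqref{e:three}, this says $m-f/c\le s(u-f/a)+t(w-f/b)$, which is the first assertion.

Summing over the vertices, we see that $E(X)$ is a convex function plus $\sum_i f_i/(d_i+X_i)$. The $i$th summand depends on $X_i$ alone and has second derivative $2f_i/(d_i+X_i)^3\ge\mu_R$ on $\cX_R$.
\end{proof}

\begin{remark}
The statement in \cite{BFMMO} names the domain $\cX$, and its proof fixes an upper bound on the potential, as we have done. The modulus that proof yields is $\mu_R$. The dependence on $R$ cannot be removed. Indeed, comparison with a constant vector gives $0<E(r\one)\le n\|f\|_\infty/r$, whereas a single modulus $\mu$ on $\cX$ would force $E(r\one)-2E(2r\one)+E(3r\one)\ge\mu nr^2$ for all $r>0$. The form of the result that holds on all of $\cX$ is the first assertion of Proposition~\ref{p:main}, or Corollary~\ref{c:hess} below.
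\end{remark}

We now recover \cite[Corollaries~2.5 and~2.6]{BFMMO}.

\begin{corollary}[Bang-bang solutions]\label{c:bang}
If $\phi$ solves \eqref{e:detect}, then $\phi=\chi_S$ for a set $S$ of $k$ vertices.
\end{corollary}

\begin{proof}
The injective affine map $\phi\mapsto\varepsilon^{-1}(\one-\phi)$ sends the feasible set into $\cX_{1/\varepsilon}$, so $E_\varepsilon$ is strictly convex on that set. Since $k$ is an integer, a feasible $\phi$ with one entry in $(0,1)$ has two, say at $i$ and $j$. For small $r>0$, both $\phi\pm r(e_i-e_j)$ are feasible, where $e_i$ is the $i$th coordinate vector. One of them has larger energy than $\phi$.
\end{proof}

\begin{corollary}\label{c:hess}
At every $X\in\cX$ we have $\nabla^2E(X)\succeq2\diag\bigl(f/(d+X)^3\bigr)$. In particular, the Hessian is positive definite.
\end{corollary}

\begin{proof}
On $\cX$ the energy equals the rational function $\one^T(L+X)^{-1}f$, which is smooth near each point of $\cX$. The inequality holds in the interior of $\cX$ by Proposition~\ref{p:main}, and on the rest of $\cX$ by continuity.
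\end{proof}

\subsection{Optimization scheme}\label{s:scheme}

In this subsection $n\ge2$ and $f=d$.

\subsubsection{Subgraph detector}

Given a set $S$ of $k$ vertices, one step of \cite[Algorithm~1]{BFMMO} puts $X=\varepsilon^{-1}(\one-\chi_S)$, solves
\[
(L+X)u=d,\qquad (L+X)^Tv=\one,
\]
and chooses a set $S'$ of $k$ vertices maximizing $\sum_{i\in S'}u_iv_i$. The algorithm stops when $S'=S$. The next statement contains \cite[Proposition~2.8]{BFMMO}.

\begin{proposition}\label{p:ascent}
However ties are broken,
\[
E_\varepsilon(\chi_{S'})-E_\varepsilon(\chi_S)\ge\frac{\mu_{1/\varepsilon}}{2n\varepsilon^2}\,|S\triangle S'| .
\]
In particular, the algorithm stops after finitely many steps.
\end{proposition}

\begin{proof}
Differentiating \eqref{e:poisson} in a direction $h$ gives $(L+X)\dot u=-hu$, so the derivative of $E$ in that direction is $\langle\one,\dot u\rangle=-\langle h,uv\rangle$. For $h=\varepsilon^{-1}(\chi_S-\chi_{S'})$, strong convexity yields
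\[
E(X+h)-E(X)\ge\frac1\varepsilon\Bigl(\sum_{i\in S'}u_iv_i-\sum_{i\in S}u_iv_i\Bigr)
+\frac{\mu_{1/\varepsilon}}{2\varepsilon^2}\,|S\triangle S'| .
\]
The term in parentheses is nonnegative by the choice of $S'$, which proves the bound. A set that has been left can therefore never recur, and there are finitely many sets.
\end{proof}

\subsubsection{Graph partitioner}

For $\delta>0$, the relaxed partitioning problem of \cite{BFMMO} is to minimize
\begin{equation}\label{e:part}
\sum_{\ell=1}^K\frac1{1+\delta nE_\varepsilon(\phi_\ell)}
\qquad\text{subject to}\qquad \phi_\ell\ge0,\quad\sum_{\ell=1}^K\phi_\ell=\one ,
\end{equation}
where we read a summand with $\phi_\ell=\one$ as zero. The text of \cite{BFMMO} makes two assertions about this energy: it is concave for small $\delta$, and the relaxation is bang-bang. For completeness we prove a precise form of each. We do not analyze the partitioning iteration.

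\begin{corollary}
The function $\log E$ is convex on $\cX$, and $(1+\delta E)^{-1}$ is concave on the convex set $\{X\in\cX:\delta E(X)\le1\}$.
\end{corollary}

\begin{proof}
Sum the bound $m\le u^sw^t$ from the proof of Proposition~\ref{p:main}. H\"older's inequality then gives $E(Z)\le E(X)^sE(Y)^t$. Now compose $\log(\delta E)$ with $x\mapsto(1+e^x)^{-1}$, which is decreasing and concave for $x\le0$.
\end{proof}

The second assertion holds for every $\delta$. It follows from the Sherman--Morrison formula, independently of Proposition~\ref{p:main}.

\begin{proposition}
Every local minimizer of \eqref{e:part} consists of indicator functions.
\end{proposition}

\begin{proof}
Otherwise two of the $\phi_\ell$ take values in $(0,1)$ at a common vertex $i$. Let $X$ be the potential of either one, so that $X_i>0$. Put $u=u(X)$ and $q=(L+X)^{-1}e_i$. Then $q\ge0$ by Lemma~\ref{l:max}, and $q_i>0$ because $(d_i+X_i)q_i=1+(Aq)_i$. For $r\ge0$ or $|r|$ small, substitution in \eqref{e:poisson} verifies that
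\[
u(X+re_i)=u-\frac{ru_i}{1+rq_i}\,q .
\]
Setting $F=1+\delta E(X)$, $B=\delta u_i\|q\|_1>0$ and $C=Fq_i-B$, we obtain
\[
\frac1{1+\delta E(X+re_i)}=\frac{1+rq_i}{F+rC}.
\]
The left side lies in $(0,1)$ for all $r\ge0$, so $C\ge q_i>0$. Its second derivative at $r=0$ is therefore $-2BC/F^3<0$. Hence \eqref{e:part} has negative second derivative under a transfer of mass between the two classes at $i$. Small transfers in both directions are feasible, which contradicts local minimality.
\end{proof}

\section{Discussion}\label{s:disc}

The inequalities \eqref{e:first} and \eqref{e:second} use nothing about the weights except their sign, so directed graphs require no more work than undirected ones. Connectivity enters only through Lemma~\ref{l:max}, whose proof needs just a directed path from each vertex to the support of $X$. On an arbitrary directed graph, the nonnegative potentials with this property form a convex set, and Proposition~\ref{p:main} holds with the same proof when $\cX$ is replaced by that set.

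\end{document}
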